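# The Exact Regret Rate of Online Meta-Learning without Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

An online meta-learner picks an initialization, adapts it to the current task by gradient descent, and is compared with the best initialization in hindsight. Finn, Rajeswaran, Kakade and Levine proved logarithmic regret for one adaptation step on smooth, strongly convex losses, provided that the Hessians are Lipschitz and the step size is correspondingly small. We determine what can be achieved without this proviso. Suppose that the adaptation and evaluation losses, which may differ, are $\beta$-smooth and $\mu$-strongly convex, and that evaluation gradients after adaptation have norm at most $G$. For $k$ steps of size $\alpha<1/\beta$, the minimax regret over $T$ rounds, in the worst case over dimension and domain, is $\frac{G^2}{2\mu}\big(T\sin^2\omega_k+O(\sqrt T)\big)$ for an explicit angle $\omega_k$. A Hessian-free algorithm attains this bound. For one step, and up to a sharp number of steps, that algorithm is first-order MAML. In contrast, for fixed $k$ and small $\alpha$, following the exact meta leader can lose order $\alpha$ per round, while the optimum is of order $\alpha^2$.

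## 1 Introduction

There are two common ways to train an initialization for gradient-based adaptation. MAML (Finn et al., 2017) minimizes the loss after adaptation, which requires differentiating through the inner loop. First-order MAML ignores that derivative and is usually regarded as a cheaper, biased substitute. Finn et al. (2019) brought the first approach to sequential learning. Their algorithm, follow the meta leader (FTML), solves the MAML problem on all past tasks and has $O(\log T)$ regret. The proof needs one assumption that ordinary online learning does not, namely Lipschitz Hessians. We ask how much regret is unavoidable without it, and which algorithm should then be used.

For intuition, consider a flat disk of candidate initializations. A gradient step on a smooth, strongly convex loss can turn the difference between two points by at most a certain angle $\phi$. If the Hessian may change abruptly, the step can fold the disk into a cone that has its tip at the agent's choice and opens toward the task optimum. The initializations around the tip then do better than the agent's. Further steps close the cone, at first by $\phi$ per step. Near $45^\circ$ the closing must slow down, because a gradient step cannot bring opposite sides together arbitrarily fast. We show that the final angle $\omega_k$ of this cone determines the minimax regret.

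**Our contributions:** We work with smooth, strongly convex losses and a gradient bound after adaptation. As in Finn et al. (2019), the adaptation loss may differ from the evaluation loss, and our lower bounds use this freedom.

- For every $k$ and every $\alpha<1/\beta$, the optimal dimension-free regret per round tends to exactly $\frac{G^2}{2\mu}\sin^2\omega_k$. We give an algorithm that attains this rate without Hessians or a task buffer.
- First-order MAML, from a worst-case starting point, attains this rate if and only if $(2k-1)\phi\le\pi/2$. This always includes $k=1$.
- FTML can be worse than optimal by a factor $\frac23\cot\omega_k$, which is unbounded as $\alpha\to0$.
- Lipschitz Hessians help little at large step sizes. For $k=1$, the lower bound persists up to a factor $1-\epsilon$ with $\rho$-Lipschitz Hessians once $\alpha\ge 27\mu/(\epsilon\rho G)$. The logarithmic guarantee assumes $\alpha\le\mu/(8\rho G)$.

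## 2 Foundations

We first recall the update procedure, define the angle $\omega_k$, and record two facts from online learning.

### 2.1 Meta-Learning and MAML

A task consists of an evaluation loss $f$ and an adaptation loss $\hat f$ on $\mathbb R^d$. The gradient step, the update procedure and the meta-loss are
$$P(w)=w-\alpha\nabla\hat f(w),\qquad U=P^k,\qquad \tilde f(w)=f(U(w)).$$
Initializations come from a compact convex set $\mathcal W$, with Euclidean projection $\Pi$. On a sequence of tasks, FTML and online first-order MAML respectively play
$$w_{t+1}\in\arg\min_{w\in\mathcal W}\sum_{i\le t}\tilde f_i(w),\qquad w_{t+1}=\Pi\big(w_t-\eta_t\nabla f_t(U_t(w_t))\big).$$

### 2.2 The Angle of an Inner Loop

Fix $0<\mu<\beta$ and $0<\alpha<1/\beta$. Define
$$c=1-\frac{\alpha(\beta+\mu)}2,\quad \delta=\frac{\alpha(\beta-\mu)}2,\quad \phi=\arcsin\frac\delta c,\quad \ell=c\cos\phi,\quad a=\frac{1-\sin\phi}{\cos\phi}.$$
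Then $0<\phi<\pi/2$, $a=\tan(\frac\pi4-\frac\phi2)$, $a^2=\frac{1-\alpha\beta}{1-\alpha\mu}$ and $\ell a=1-\alpha\beta$.

A function $\hat f$ is $\beta$-smooth and $\mu$-strongly convex exactly when, for some $\psi$ with 1-Lipschitz gradient,
$$\hat f(w)=\tfrac{\beta+\mu}4\|w\|^2-\tfrac{\beta-\mu}2\psi(w),\qquad\text{so that}\qquad P(w)=cw+\delta\nabla\psi(w).\tag{1}$$
In particular,
$$(1-\alpha\beta)\|w-w'\|\le\|P(w)-P(w')\|\le\|w-w'\|.\tag{2}$$

Let $J\ge1$ be the largest integer with $(2J-1)\phi\le\pi/2$. Define $\omega_j\in[0,\pi/2)$ by
$$\omega_j=j\phi\quad(0\le j\le J),\qquad \tan\omega_j=\Big(\frac{1-\alpha\mu}{1-\alpha\beta}\Big)^{j-J}\tan(J\phi)\quad(j>J).\tag{3}$$
Since $J\phi>\frac\pi4-\frac\phi2$, we have $\tan\omega_j>a$ for all $j\ge J$.

### 2.3 Online Learning

Let $\mathcal W$ have diameter at most $D$, let $\|\gamma_t\|\le L$, and set $w_{t+1}=\Pi(w_t-\eta_t\gamma_t)$. The standard analyses of online gradient descent (Zinkevich, 2003; Hazan et al., 2007) give, for all $w\in\mathcal W$ and $\nu>0$,
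$$\sum_{t\le T}\langle\gamma_t,w_t-w\rangle\le DL\sqrt T\qquad\text{if }\eta_t=\frac D{L\sqrt T},\tag{4}$$
$$\sum_{t\le T}\Big(\langle\gamma_t,w_t-w\rangle-\frac\nu2\|w_t-w\|^2\Big)\le\frac{L^2}{2\nu}(1+\ln T)\qquad\text{if }\eta_t=\frac1{\nu t}.\tag{5}$$

## 3 The Minimax Problem

We use the protocol of Finn et al. (2019). In round $t$:

1. The agent commits to $w_t\in\mathcal W$, possibly at random.
2. The task $(f_t,\hat f_t)$ is revealed in full.
3. The agent pays $\tilde f_t(w_t)=f_t(U_t(w_t))$.

Its regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T\tilde f_t(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^T\tilde f_t(w).$$
The guarantee for FTML does not depend on the dimension. The best possible guarantee of that kind is
$$\mathcal R_T=\sup_{d,\ \mathcal W}\ \inf_{\text{agents}}\ \sup_{\text{tasks}}\ \mathbb E\,\mathrm{Regret}_T .$$
Here the task sequence is fixed in advance and satisfies the assumptions of Section 4.2. Agents know $\mathcal W$, $T$ and all parameters, and have unlimited memory and computation.

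## 4 Algorithm and Analysis

### 4.1 Target Descent

Our algorithm turns the final gradient into a desired displacement, or target, and passes the target backward through the inner loop. It starts at any $w_1\in\mathcal W$. In round $t$ it does the following, with the task index suppressed.

1. Compute $w^0=w_t$, $w^{j+1}=P(w^j)$ and $g=\nabla f(w^k)$. Define the centered and rescaled steps
$$Q_j(x)=\ell^{-j-1}\big(P(w^j+\ell^jx)-w^{j+1}\big).$$
2. Set $p_k=-\dfrac{\sin\omega_k}{\mu\ell^k}\,g$.
3. For $j=k-1,\dots,0$, set $p_j=p_{j+1}$ if $j<J$. Otherwise put $s=a^2\cot^2\omega_j$ and $\bar y=\sin\omega_{j+1}\,p_{j+1}$, and set
$$p_j=\sin\omega_j\,\big[(1-s)\,Q_j^{-1}(\bar y)+s\,(a+a^{-1})\,\bar y\big].\tag{6}$$
4. Set $\gamma_t=-\mu\ell^{2k}\cot\omega_k\;p_0$ and $w_{t+1}=\Pi(w_t-\eta\gamma_t)$, where $\eta=2/\big(5\mu(1-\alpha\beta)^{2k}\sqrt T\big)$.

Section 5 shows that $Q_j^{-1}$ exists and can be computed from gradients. If $k\le J$, no inverse is needed and $\gamma_t=\ell^k\cos(k\phi)\,g$. The algorithm is then first-order MAML.

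### 4.2 Assumptions

**Assumption 1** (smoothness and strong convexity). For all $t$, both $f_t$ and $\hat f_t$ are $\beta$-smooth and $\mu$-strongly convex on $\mathbb R^d$.

**Assumption 2** (bounded gradient after adaptation). For all $t$ and $w\in\mathcal W$, $\|\nabla f_t(U_t(w))\|\le G$.

Finn et al. (2019) state their gradient bound on all of $\mathbb R^d$. This conflicts with strong convexity, an issue also raised by Xu et al. (2021). Assumption 2 is the instance of the bound that their proof uses. Like them, we impose no relation between $f_t$ and $\hat f_t$. We do not require adapted parameters to lie in $\mathcal W$.

### 4.3 Analysis

Write $\Gamma_k=\frac{G^2}{2\mu}\sin^2\omega_k$. Our main theorem identifies $\Gamma_k$ as the minimax regret per round.

**Theorem 1.** *Under Assumptions 1 and 2, for all $k,T\ge1$, $0<\mu<\beta$ and $0<\alpha<1/\beta$,*
$$\Gamma_kT\ \le\ \mathcal R_T\ \le\ \Gamma_kT+\frac{10G^2}{\mu}\sqrt T .$$
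*Target descent meets the upper bound on every such task sequence.*

For a single step,
$$\Gamma_1=\frac{G^2}{2\mu}\left(\frac{\alpha(\beta-\mu)}{2-\alpha(\beta+\mu)}\right)^2 .$$

*Proof.* The upper bound is proved in Appendix B. The lower bound follows from part (b) of the next theorem as $K\to\infty$. ∎

**Theorem 2** (lower bounds). *In each case below there is a domain $\mathcal W$ on which every agent of the stated kind has the stated expected regret on some sequence satisfying Assumptions 1 and 2.*

*(a) Deterministic agents, in any dimension $d\ge5$: at least $\big(1-\frac2{d-2}\big)\Gamma_kT$.*

*(b) Randomized agents, in dimension $2+\lceil4K^2T\ln K\rceil$ for any integer $K\ge2$: at least $\big(1-\sqrt{8/K}\big)\Gamma_kT$.*

*(c) Randomized agents, in sufficiently large dimension, with all losses also having $\rho$-Lipschitz Hessians: at least $(1-\epsilon)\Gamma_kT$, provided that $0<\epsilon<1$ and*
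$$\alpha\ \ge\ \frac{27\,k\sin^2\phi}{\epsilon\,\sin^2\omega_k}\cdot\frac{\mu}{\rho G}.$$

*Proof.* See Appendices A.2 and A.3. ∎

The same tools show how the two standard algorithms compare with this optimum.

**Proposition 1** (first-order MAML). *Let $\bar\omega=\min\{k\phi,\pi/2\}$. Under Assumptions 1 and 2, first-order MAML with suitable outer step sizes satisfies, from any starting point,*
$$\mathrm{Regret}_T\le\frac{G^2}{2\mu}\Big(\sqrt T\sin\bar\omega+\sqrt{1+\ln T}\Big)^2 .$$
*There are a domain, a starting point and one repeated task, satisfying the same assumptions, on which its regret is $\frac{G^2}{2\mu}T\sin^2\bar\omega$ for all outer step sizes. Finally, $\bar\omega=\omega_k$ if $k\le J$, and $\bar\omega>\omega_k$ otherwise.*

*Proof.* See Appendices A.4 and B.4. ∎

As $\alpha\to0$, this upper bound becomes the classical $\frac{G^2}{2\mu}(1+\ln T)$.

**Proposition 2** (FTML). *In dimension 3, there are a domain and a sequence satisfying Assumptions 1 and 2 on which FTML has regret at least $\frac{G^2}{6\mu}\sin(2\omega_k)\,(T-1)$.*

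*Proof.* See Appendix A.4. ∎

For fixed $k$ and $\alpha\to0$ we have $\omega_k\sim k\alpha(\beta-\mu)/2$. Thus FTML can lose order $\alpha$ per round, while first-order MAML loses at most order $\alpha^2$ in the long run.

## 5 Practical Form of the Algorithm

By (1), the map $x\mapsto x+\cos\phi\,(\bar y-Q_j(x))$ is a contraction with factor $\sin\phi$. Its unique fixed point is $Q_j^{-1}(\bar y)$. Running $N$ iterations from $x=0$ costs $N$ gradients of $\hat f$ and leaves relative error at most $\sin^N\phi$.

Appendix B.3 shows that $N=\lceil\ln(kT)/\ln(1/\sin\phi)\rceil$ iterations add only $O(G^2/\mu)$ to the regret bound. A round therefore uses $k+1+N\max\{k-J,0\}$ gradients and one projection. Only $w_t$ is kept between rounds.

## 6 Connections to Related Work

**Meta-learning:** The closest result is the convexity theorem of Finn et al. (2019), on which the generalization bounds of Fallah et al. (2021) also build. Xu et al. (2021) exhibit a non-convex MAML objective with strongly convex tasks, and prove convergence under Lipschitz Hessians and small steps. Ji et al. (2022) analyze stationary points for several inner steps, and Zhuang et al. (2020) bound a local regret. The lower bounds of Khodak et al. (2019) concern regret accumulated within tasks. None of these works determines the rate in Theorem 1.

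**First-order methods:** Fallah et al. (2020) show that first-order MAML can stall at a meta-gradient of order $\alpha$. Beikmohammadi et al. (2026) find such a residual in reinforcement learning. These are limitations of one method, whereas Theorem 2 applies to every agent. Mishchenko et al. (2023) analyze first-order methods without Hessian smoothness, but for a Moreau envelope objective in place of the MAML objective. Passing targets through inverse maps is the idea behind target propagation (Lee et al., 2015). Treating only the last inner steps resembles truncated back-propagation (Shaban et al., 2019).

**Online learning:** Abernethy et al. (2008) found exact minimax values for convex and strongly convex losses. For non-convex Lipschitz losses, randomized agents achieve sublinear regret in fixed dimension (Suggala and Netrapalli, 2020), so the dimension in Theorem 2(b) must grow with $T$. Our adversary for that part is a mistake tree in the style of Littlestone (1988). Proposition 2 adapts the usual alternating example against follow the leader.

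**Worst-case analysis:** The angle $\phi$ is the turning angle in Kantorovich's inequality. Ryu et al. (2022) track such angles under composition of nonlinear operators. Our examples use the extension theorem of Wells (1973) and Le Gruyer (2009). Building worst cases by interpolation follows Taylor et al. (2017).

## 7 Discussion and Future Work

Under Assumptions 1 and 2, a single angle determines the dimension-free regret rate. For short inner loops, no use of second derivatives, memory or computation improves on the rate of first-order MAML. Three restrictions of the task class are not settled here.

**Exact inner gradients.** Our upper bounds apply when $\hat f_t=f_t$, but our lower bounds do not.

**Gradient bounds before adaptation.** For $k\ge2$, our hard tasks may have large gradients before adaptation. For $k=1$ and small $\alpha$, bounding these too changes the rate only by a factor $1+O(\alpha^2)$ (Remark 1). We do not know the effect for longer inner loops.

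**Intermediate smoothness.** For one step, Theorem 2(c) gives the rate asymptotically as $\alpha\rho G/\mu\to\infty$. It does not give the exact rate when this ratio is of constant order.

## A Hard Examples

### A.1 Folding Lemma

We use the following published result.

**Extension theorem** (Wells, 1973; Le Gruyer, 2009). *Let $(X_i,E_i,\psi_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ be any family such that, for all $i,i'$,*
$$\psi_i-\psi_{i'}-\tfrac12\langle E_i+E_{i'},X_i-X_{i'}\rangle\le\tfrac14\big(\|X_i-X_{i'}\|^2-\|E_i-E_{i'}\|^2\big).\tag{7}$$
*Then some $\psi:\mathbb R^d\to\mathbb R$ with 1-Lipschitz gradient has $\psi(X_i)=\psi_i$ and $\nabla\psi(X_i)=E_i$ for all $i$.*

It implies that the inner loop can fold a flat set onto any graph of slope at most $\tan\omega_k$.

**Lemma 1.** *There is $r_k>0$, depending only on $k,\alpha,\beta,\mu$, with the following property. For every bounded $B\subset\mathbb R^n$ and 1-Lipschitz $h:B\to\mathbb R$, there are $\tau\in\mathbb R$ and a $\beta$-smooth, $\mu$-strongly convex $\hat f$ on $\mathbb R^{2+n}$ such that*
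$$U(0,0,u)=\big(\tau,\ r_k\sin\omega_k\;h(u),\ r_k\cos\omega_k\;u\big)\qquad\text{for all }u\in B.$$

*Proof.* Start from $(m_0,\sigma_0)=(0,1)$ and set $(m_{j+1},\sigma_{j+1})=c\,(m_j,\sigma_j)+\delta\,(m_j',\sigma_j')$, where $r_j=\|(m_j,\sigma_j)\|$ and
$$(m_j',\sigma_j')=\begin{cases}r_j(\cos\omega_{j+1},-\sin\omega_{j+1}),&j<J,\\ (m_j,-\sigma_j),&j\ge J.\end{cases}$$
By induction, $(m_j,\sigma_j)=r_j(\sin\omega_j,\cos\omega_j)$. For $j<J$, the step follows by expanding $\omega_j=\omega_{j+1}-\phi$, and gives $r_{j+1}=\ell r_j$. For $j\ge J$, the ratio $m_j/\sigma_j$ is multiplied by $(c+\delta)/(c-\delta)=a^{-2}$, as in (3).

For $j<J$ we have $\omega_j+\omega_{j+1}\le\pi/2$, so $\sin\omega_{j+1}\le\cos\omega_j$. Hence, for every $j$,
$$m_j'^2+\sigma_j'^2=m_j^2+\sigma_j^2,\qquad|\sigma_j'|\le\sigma_j.\tag{8}$$

For $M\ge0$, let $\tau_0=0$ and $\tau_{j+1}=c\tau_j+M$. For $0\le j<k$ and $u\in B$, prescribe
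$$X_{j,u}=(\tau_j,\,m_jh(u),\,\sigma_ju),\quad E_{j,u}=(0,\,m_j'h(u),\,\sigma_j'u),\quad\psi_{j,u}=\tfrac12\langle X_{j,u},E_{j,u}\rangle.$$
The left side of (7) becomes $\frac12(\langle E_i,X_{i'}\rangle-\langle E_{i'},X_i\rangle)$.

For indices $(j,u)$ and $(j,u')$, the left side is zero. By (8), the right side is
$$\tfrac14(\sigma_j^2-\sigma_j'^2)\big(\|u-u'\|^2-|h(u)-h(u')|^2\big)\ge0.$$
For indices with different $j$, the left side and $\|E_i-E_{i'}\|$ are bounded independently of $M$, while $\|X_i-X_{i'}\|\ge c^kM$. So (7) holds for large $M$. When $k=1$, it holds for $M=0$.

Let $\psi$ be the extension, and let $e_1$ be the first basis vector. Put
$$\hat f(w)=\tfrac{\beta+\mu}4\|w\|^2-\tfrac{\beta-\mu}2\psi(w)-\tfrac M\alpha\langle e_1,w\rangle .$$
Then $P(X_{j,u})=cX_{j,u}+\delta E_{j,u}+Me_1=(\tau_{j+1},m_{j+1}h(u),\sigma_{j+1}u)$. Since $X_{0,u}=(0,0,u)$, the claim follows with $\tau=\tau_k$. ∎

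### A.2 Proof of Theorem 2(a) and (b)

**The tasks.** Let $\lambda=\sin^2\omega_k$ and $r=G\sin\omega_k/(\mu r_k)$. Take
$$\mathcal W=\{(0,0,ru):u\in\mathbb R^n,\ \|u\|\le1\},$$
and identify each initialization with its $u$. For a 1-Lipschitz $h$ on the unit ball, Lemma 1 applied to $x\mapsto rh(x/r)$ gives
$$U(0,0,ru)=\Big(\tau,\ \tfrac G\mu\lambda h(u),\ \tfrac G\mu\sqrt{\lambda(1-\lambda)}\,u\Big).\tag{9}$$
With $f(w)=\frac\mu2\|w-(\tau,G/\mu,0)\|^2$, we obtain
$$\tilde f=\frac{G^2}{2\mu}F,\qquad\|\nabla f\circ U\|^2=G^2F,\qquad F(u)=(1-\lambda h(u))^2+\lambda(1-\lambda)\|u\|^2.\tag{10}$$
Assumption 2 thus says that $F\le1$. The choice
$$h_0(u)=\frac{1-\sqrt{1-\lambda(1-\lambda)\|u\|^2}}{\lambda}$$
gives $F\equiv1$. Its gradient has norm at most $(1-\lambda)/\sqrt{1-\lambda(1-\lambda)}\le1$, and so $0\le h_0\le1$.

For a nonempty set $S$ of unit vectors, define
$$\chi_S(u)=\max\Big\{0,\sup_{v\in S}\langle v,u\rangle\Big\},\qquad h_S=\max\{h_0,\chi_S\}.$$
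The function $h_S$ is 1-Lipschitz. Let $F_S$ be the corresponding $F$. Since $h_0\le h_S\le\min\{1,h_0+\chi_S\}$,
$$1-2\lambda\chi_S(u)\le F_S(u)\le1.\tag{11}$$
In particular, the task satisfies both assumptions. If $\|u\|=1$ and $h_S(u)=1-e$, then
$$F_S(u)=1-\lambda+\lambda e(2-2\lambda+\lambda e)\le1-\lambda+2\lambda\big(1-\chi_S(u)\big).\tag{12}$$

**Part (a).** Let $n=d-2$. If the agent is about to play $u_t$, let $S_t$ be the unit sphere of $u_t^\perp$. The agent is deterministic, so this sequence can be fixed in advance. By (11), $F_{S_t}(u_t)=1$.

Let $\Pi_t$ project onto $u_t^\perp$. For each standard basis vector $v$ of $\mathbb R^n$, we have $\chi_{S_t}(v)=\|\Pi_tv\|\ge\|\Pi_tv\|^2$. The last quantity averages to at least $1-1/n$ over the basis. By (12), some basis vector has $\sum_tF_{S_t}(v)\le T(1-\lambda+2\lambda/n)$. The regret is therefore at least $(1-2/n)\Gamma_kT$.

**Part (b).** Let $n=\lceil4K^2T\ln K\rceil$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm n^{-1/2}\}^n$ have inner product above $1/K$ with probability at most $e^{-n/(2K^2)}\le K^{-2T}$. A union bound gives $K^T$ unit vectors with pairwise inner products at most $1/K$. Label them by the strings in $\{1,\dots,K\}^T$.

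Draw a uniformly random string. Let $S_t$ consist of the vectors whose labels agree with it in the first $t$ letters. The vector with the drawn label lies in every $S_t$, so it has $F_{S_t}=1-\lambda$ in every round.

Given the first $t-1$ letters and $u_t$, there are $K$ equally likely, disjoint possibilities for $S_t$. From each possibility $S$ with $\chi_S(u_t)>0$, pick a vector that attains $\chi_S(u_t)$. The sum $\Sigma$ of these vectors has $\|\Sigma\|^2\le K+K^2/K=2K$. The conditional expectation of $\chi_{S_t}(u_t)$ is therefore $\langle u_t,\Sigma\rangle/K\le\sqrt{2/K}$.

By (11), $\mathbb E\,F_{S_t}(u_t)\ge1-\lambda\sqrt{8/K}$. The expected regret is at least $(1-\sqrt{8/K})\Gamma_kT$, and some fixed string achieves at least this average. ∎

**Remark 1** (bounding all gradients). Let $k=1$ and $M=0$, so that $r=G\sin\phi/(\mu\ell)$. Since $h_S(0)=0$, we have $\nabla\hat f(0)=0$. On the convex hull of $\mathcal W\cup U(\mathcal W)$, it follows that $\|\nabla\hat f\|\le\beta r$ and $\|\nabla f\|^2\le G^2+\mu^2r^2$. If $\beta\sin\phi\le\mu\ell$, then $\beta r\le G$. In that case, requiring both gradients to be at most $G$ on this hull costs parts (a) and (b) at most a factor $1+\sin^2\phi/\ell^2$.

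**Remark 2** (agents that leave $\mathcal W$). The rate $\Gamma_k$ is unavoidable even if the agent may initialize anywhere in $\mathbb R^d$. Extend $h_0$ by $h_0(u)=h_0(u/\|u\|)$ for $\|u\|>1$, which preserves the left inequality in (11). Apply Lemma 1 on the ball of radius $R=2G/(\mu(1-\alpha\beta)^k)$. Replace the first two coordinates by $K$ pairs, and use a fresh uniformly random pair in each round. Add $\frac\mu2\|\cdot\|^2$ of the unused coordinates to both losses.

If $\|w\|\ge R$, then (2) gives $\|U(w)-U(0)\|\ge2G/\mu$, so the loss is at least $G^2/(2\mu)$. Otherwise, zeroing the unused coordinates only lowers the loss. Zeroing the used pair then moves $U(w)$ by at most $R/\sqrt K$ in expectation. The argument of part (b) gives expected loss at least $(1-O(K^{-1/2}))G^2/(2\mu)$, with a constant independent of $T$.

### A.3 Proof of Theorem 2(c)

We smooth the tasks in a fixed dimension and transfer them to high dimension by symmetry. Let $\epsilon'=\epsilon\lambda/8$, and use the tasks of Appendix A.2 with $G'=G/(1+\epsilon')$ in place of $G$. When $S$ is the unit sphere of a subspace $H$, the function $h_S(u)$ depends only on $\|\Pi_Hu\|$ and $\|\Pi_{H^\perp}u\|$.

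**Smoothing.** First take $n=6$ and $\dim H=3$. Let $\psi$ be the function on $\mathbb R^8$ from the proof of Lemma 1. Average it over the group $O(H)\times O(H^\perp)$. This preserves the prescribed values and gradients, because they are equivariant. Then convolve with $N(0,\theta^2I_8)$ to obtain a smooth invariant function $\psi^*$.

The gradient of $\psi^*$ is 1-Lipschitz and lies within $\sqrt8\,\theta\le3\theta$ of the gradient before convolution. Its Hessian is $(1/\theta)$-Lipschitz, because the Gaussian densities centered at $w$ and $w'$ are at $L^1$ distance at most $\|w-w'\|/\theta$.

**Transfer.** The function $\psi^*$ depends on $u$ only through the two norms above, so the same formula defines a function for every $n$ and $H$. This function is smooth, since a smooth function that is even in some variables is a smooth function of their squares (Whitney, 1943).

Any three vectors lie in a subspace $\mathbb R^2\times H'\times H''$, where $H'\subset H$ and $H''\subset H^\perp$ have dimension at most 3. On this subspace, the new function is an isometric copy of a restriction of $\psi^*$. The bounds on the Hessian and its Lipschitz constant involve at most two points and one direction, so they carry over. Inner trajectories also carry over, since by invariance the gradient at a point of such a subspace lies in it.

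Choose $\theta$ so that $3k\delta\theta=\epsilon'G'/\mu$. The Hessian of the resulting $\hat f$ has Lipschitz constant at most
$$\frac{\delta}{\alpha\theta}=\frac{24(1+\epsilon')k\delta^2\mu}{\alpha\epsilon\lambda G}\le\frac{27k\mu\sin^2\phi}{\alpha\epsilon\lambda G}\le\rho .$$
The Hessian of $f$ is constant.

By (2), smoothing moves $U(w)$ by at most $3k\delta\theta$, so it changes $\sqrt F$ by at most $\epsilon'$. Assumption 2 therefore holds with $G'(1+\epsilon')=G$. Moreover, $F$ falls by at most $2\epsilon'$ and rises by at most $3\epsilon'$.

**The sequence.** Let $K=\lceil(16/\epsilon)^2\rceil$ and $n=K^T$. Label the coordinates by strings and draw a uniformly random string. Let $H_t$ be spanned by the coordinates whose labels agree with it in the first $t$ letters. Then $\mathbb E\|\Pi_{H_t}u_t\|\le K^{-1/2}$, while the basis vector with the drawn label lies in every $H_t$. By (11) and (12), the expected regret per round is at least
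$$\frac{G'^2}{2\mu}\Big(\lambda-\frac{2\lambda}{\sqrt K}-5\epsilon'\Big)\ge\Gamma_k\Big(1-\frac\epsilon4\Big)\Big(1-\frac{3\epsilon}4\Big)\ge(1-\epsilon)\Gamma_k .\qquad∎$$

### A.4 Examples for FTML and First-Order MAML

**Proof of Proposition 2.** Use (9) with $n=1$, $h(u)=|u|$, and $G'=G/\sqrt3$ in place of $G$. Let $(\xi_t)=(\frac12,-1,1,-1,\dots)$ and
$$f_t(w)=\tfrac\mu2\big\|w-(\tau,G'/\mu,\xi_tG'/\mu)\big\|^2 .$$
With $\zeta=\sin2\omega_k$, the meta-loss on $u\in[-1,1]$ is
$$\tilde f_t(u)=\frac{G^2}{6\mu}\Big[1+\xi_t^2+\lambda(u^2-2|u|)-\zeta\xi_tu\Big].$$
The bracket is at most 3, which gives Assumption 2.

The partial sums of $\xi_t$ alternate between $\frac12$ and $-\frac12$. After round $t$, the unique leader is the sign of the partial sum, which is $-\xi_{t+1}$. Drop the common terms $1+\xi_t^2$ from the bracket. FTML then pays at least $-\lambda-\zeta/2$ in round 1, and $-\lambda+\zeta$ in every later round. The final leader pays $-\lambda T-\zeta/2$ in total. The difference is at least $\zeta(T-1)$. ∎

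**Lower bound in Proposition 1.** Repeat the proof of Lemma 1 with $n=1$ and $h(u)=u$, but put $\phi'=\bar\omega/k\le\phi$ and
$$(m_j,\sigma_j)=(c\cos\phi')^j(\sin j\phi',\cos j\phi').$$
The recursion now holds with $\|(m_j',\sigma_j')\|=r_j\sin\phi'/\sin\phi\le r_j$. Since $|h(u)-h(u')|=|u-u'|$, this suffices for (7) at equal $j$. We obtain (10) with $\lambda=\sin^2\bar\omega$.

Restrict the domain to $u\in[0,1]$, where $F(u)=1-2\lambda u+\lambda u^2\le1$. At $u=0$, the gradient after adaptation is $(0,-G,0)$, which is orthogonal to $\mathcal W$. First-order MAML started there never moves. It pays $F=1$ in each round, while the best initialization pays $1-\lambda$.

It remains to compare the angles. For $j\ge J$, write $x=\tan\omega_j>a$. Then
$$\tan(\omega_{j+1}-\omega_j)=\frac{(1-a^2)x}{a^2+x^2}<\frac{1-a^2}{2a}=\tan\phi .$$
Hence $\omega_k<\min\{k\phi,\pi/2\}$ for $k>J$. Equality for $k\le J$ holds by definition. ∎

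## B Theoretical Analysis

We prove two lemmas about a single inner step and then chain them.

### B.1 Notation and Basic Properties

Let $Q$ be one of the maps $Q_j$, so that $Q(0)=0$. Suppose that two inputs differ by $x$ and their images differ by $y$. Then (1) gives $\|\cos\phi\;y-x\|\le\sin\phi\,\|x\|$. Squaring this, and separately applying the triangle inequality, yields
$$C(x,y):=2\langle x,y\rangle-\cos\phi\,\big(\|x\|^2+\|y\|^2\big)\ge0,\qquad\|y\|\ge a\|x\|.\tag{13}$$
For $\omega\in[0,\pi/2)$, define the potential
$$V_\omega(x;p)=\tan\omega\,\big(\|x\|^2+\|p\|^2\big)-\frac{2\langle p,x\rangle}{\cos\omega}.$$

### B.2 One-Step Lemmas

**Lemma 2** (keeping the target). *If $\omega\ge0$ and $\omega'=\omega+\phi<\pi/2$, then $V_{\omega'}(Q(x);p)\ge V_\omega(x;p)$ for all $x,p$.*

*Proof.* Let $y=Q(x)$. We have the identity
$$\sin\phi\,\big[V_{\omega'}(y;p)-V_\omega(x;p)\big]=C(x,y)+\frac{\|\cos\omega\;y-\cos\omega'\,x-\sin\phi\;p\|^2}{\cos\omega\cos\omega'}.$$
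The cross terms agree on inspection. The coefficients of $\|y\|^2$, $\|x\|^2$ and $\|p\|^2$ agree by the addition formulas for $\cos(\omega'-\phi)$, $\cos(\omega+\phi)$ and $\sin(\omega'-\omega)$, respectively. The right side is nonnegative by (13). ∎

**Lemma 3** (correcting the target). *Let $j\ge J$, and let $p_j$ be given by (6). Then, for all $x$,*
$$V_{\omega_{j+1}}(Q_j(x);p_{j+1})\ge V_{\omega_j}(x;p_j).$$
*Moreover, the map $p_{j+1}/\sin\omega_{j+1}\mapsto p_j/\sin\omega_j$ fixes $0$ and is $a^{-1}$-Lipschitz.*

*Proof.* Write $\omega=\omega_j$, $\omega'=\omega_{j+1}$, $y=Q_j(x)$, $\bar x=Q_j^{-1}(\bar y)$ and
$$z=\frac{p_j}{\sin\omega}=(1-s)\bar x+s(a+a^{-1})\bar y .$$
We have $0<s<1$ and $\cot\omega'=a^2\cot\omega$, so $1/\sin^2\omega'=1+a^2s$. Therefore
$$\cot\omega'\;V_{\omega'}(y;p_{j+1})=(1-s)\|y-\bar y\|^2+s\Big[\|y\|^2+(1+a^2)\big(\|\bar y\|^2-2\langle\bar y,y\rangle\big)\Big].$$

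By (13), $\|y-\bar y\|^2\ge a^2\|x-\bar x\|^2$. For the bracket, apply Lemma 2 with the angles $\frac\pi4\mp\frac\phi2$, whose tangents are $a$ and $a^{-1}$, and with $p=\sqrt{1+a^2}\,\bar y$. It shows that the bracket is at least
$$a^2\Big[\|x\|^2+(1+a^2)\|\bar y\|^2-2(a+a^{-1})\langle\bar y,x\rangle\Big].$$
Combining the two bounds,
$$\cot\omega'\;V_{\omega'}(y;p_{j+1})\ge a^2\big[\|x\|^2-2\langle z,x\rangle+A\big],\qquad A=(1-s)\|\bar x\|^2+s(1+a^2)\|\bar y\|^2 .$$

The Cauchy–Schwarz inequality gives
$$\|z\|^2\le\Big(1-s+s\,\frac{(a+a^{-1})^2}{1+a^2}\Big)A=\Big(1+\frac s{a^2}\Big)A=\frac A{\sin^2\omega}.$$
Thus $A\ge\|p_j\|^2$, and
$$\cot\omega'\;V_{\omega'}(y;p_{j+1})\ge a^2\cot\omega\;V_\omega(x;p_j)=\cot\omega'\;V_\omega(x;p_j).$$

Finally, $Q_j^{-1}$ fixes $0$ and is $a^{-1}$-Lipschitz by (13). So $\bar y\mapsto z$ has Lipschitz constant at most $a^{-1}(1+a^2s)=a^{-1}/\sin^2\omega'$. Since $\bar y=\sin^2\omega'\cdot(p_{j+1}/\sin\omega')$, the second claim follows. ∎

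### B.3 Main Theorem

We prove the upper bound in Theorem 1. Fix a round, and drop its index.

**An approximate subgradient.** For any $w'\in\mathbb R^d$, put $x_0=w'-w$ and $x_{j+1}=Q_j(x_j)$. Then $U(w')-U(w)=\ell^kx_k$. For any $\omega\in(0,\pi/2)$ and $p=-\sin\omega\;g/(\mu\ell^k)$, strong convexity of $f$ gives
$$\tilde f(w')-\tilde f(w)\ge\ell^k\langle g,x_k\rangle+\frac\mu2\ell^{2k}\|x_k\|^2=\frac\mu2\ell^{2k}\cot\omega\;V_\omega(x_k;p)-\frac{\|g\|^2}{2\mu}\sin^2\omega.\tag{14}$$
Take $\omega=\omega_k$, so that $p=p_k$. Lemma 3 for $j\ge J$ and Lemma 2 for $j<J$ give
$$V_{\omega_k}(x_k;p_k)\ge V_0(x_0;p_0)=-2\langle p_0,x_0\rangle .$$
By the definition of $\gamma$ and Assumption 2,
$$\tilde f(w')\ge\tilde f(w)+\langle\gamma,w'-w\rangle-\Gamma_k.\tag{15}$$

**The size of $\gamma$.** Let $i=\min\{k,J\}$. Lemma 3 gives
$$\|p_0\|=\|p_i\|\le a^{-(k-i)}\sin\omega_i\;\frac{G}{\mu\ell^k}.$$
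Also, $\cot\omega_k=a^{2(k-i)}\cot\omega_i$. Hence $\|\gamma\|\le(\ell a)^ka^{-i}\cos(i\phi)\,G$.

Since $i\phi<\pi/2$, we have $\cos(i\phi)\le\cos^i\phi$. Together with $a^{-1}\cos\phi=1+\sin\phi$, this yields
$$a^{-i}\cos(i\phi)\le(1+\sin\phi)^i\le e^{\pi/2}<5 .$$
So $\|\gamma\|\le L:=5(1-\alpha\beta)^kG$.

**The regret.** For $w,w'\in\mathcal W$, Assumption 2, strong convexity and (2) give
$$2G\ge\mu\|U(w)-U(w')\|\ge\mu(1-\alpha\beta)^k\|w-w'\|.$$
Thus $\mathcal W$ has diameter at most $D=2G/(\mu(1-\alpha\beta)^k)$, and the algorithm's step size equals $D/(L\sqrt T)$. Summing (15) over the rounds and using (4),
$$\mathrm{Regret}_T\le\Gamma_kT+DL\sqrt T=\Gamma_kT+\frac{10G^2}\mu\sqrt T.\qquad∎$$

**Inexact inverses.** In the variables $a^{k-j}p_j/\sin\omega_j$, each exact step (6) is 1-Lipschitz and fixes $0$. An inverse with relative error $e$ adds an error of at most $e$ times the norm of the step's input. The computed direction therefore lies within $((1+e)^k-1)L$ of $\gamma$. For $e\le1/(kT)$, this is at most $2L/T$. Applying the gradient descent bound to the computed directions then adds $O(DL)=O(G^2/\mu)$ to the regret.

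### B.4 Upper Bound in Proposition 1

Let $H=1+\ln T$, $\vartheta=\arctan\sqrt{H/T}$ and $\omega=k\phi+\vartheta$.

If $\omega\ge\pi/2$, then $\sin\bar\omega+\tan\vartheta\ge\cos\vartheta+\sin\vartheta\ge1$. The claim then holds because strong convexity gives $\tilde f_t(w_t)-\min f_t\le G^2/(2\mu)$ in every round.

Otherwise, use (14) with this $\omega$, and apply Lemma 2 along the angles $\vartheta+j\phi$. This gives $V_\omega(x_k;p)\ge V_\vartheta(x_0;p)$. Expanding,
$$\tilde f(w')\ge\tilde f(w)+\langle\gamma,w'-w\rangle+\frac\nu2\|w'-w\|^2-\frac{\|g\|^2}{2\mu}\cdot\frac{\sin\omega\,\sin k\phi}{\cos\vartheta},$$
where $\gamma=\ell^k\frac{\cos\omega}{\cos\vartheta}\,g$ and $\nu=\mu\ell^{2k}\cot\omega\tan\vartheta$.

Since $\gamma$ is a fixed positive multiple of $g$, the iteration in (5) is first-order MAML. Its regret is at most
$$\frac{G^2}{2\mu}\cdot\frac{\sin\omega}{\cos\vartheta}\Big(T\sin k\phi+H\,\frac{\cos\omega}{\sin\vartheta}\Big)\le\frac{G^2}{2\mu}\big(\sin k\phi+\tan\vartheta\big)\big(T\sin k\phi+H\cot\vartheta\big).$$
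By the choice of $\vartheta$, the right side equals $\frac{G^2}{2\mu}\big(\sqrt T\sin k\phi+\sqrt H\big)^2$. ∎
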